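\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Lim}{Lim}

\title{The highest wave produced by a small $\LL^2$ control of the one-dimensional Shallow-Water equations, in the vanishing viscosity limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
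\maketitle

\begin{abstract}
The problem of maximizing the height of a wave at a free point and at the final time is solved asymptotically for the one-dimensional Shallow-Water equations with parabolic regularization. The basin is initially at rest, and the control is a localized force which is constrained only in $\LL^2$. Suppose that the point stays away from the control region and from the walls. If first the viscosity and then the budget $E\ge\|\xi\|^2$ tend to zero, the largest elevation is $((\Theta^2/4)^{1/3}+o(1))E^{1/3}$, where $\Theta$ is given by explicit integrals along backward rays. The upper bound covers every solution with positive height, however large its amplitude, steep its fronts or close to vacuum it becomes. For large penalization parameters we also obtain the value of the penalized problem, and the profile of its asymptotically optimal controls up to time-dependent shifts. If the point lies in the control region, the maximal height tends to infinity as the viscosity vanishes, for every positive budget. The upper bound follows from a maximum principle for a one-sided spatial average of the state, corrected by a primitive of a truncated energy.
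\end{abstract}

\noindent{\bf Keywords:} Shallow-water equations, Optimal control, Vanishing viscosity, Sharp pointwise estimates, Weakly nonlinear geometric optics.\\

\noindent{\bf AMS subject classifications (2020): 49J20, 35L65, 35B45, 35B25, 76B75.}

\tableofcontents

\section{Introduction}

How high a wave can be raised at a given place by a force of given energy? We study this question for a basin $\Omega=(0,L)$, in units where gravity and the depth at rest are equal to one. The height $H$ and the discharge $m=Hv$ satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{rl}
H_t+m_x=\kappa H_{xx} & \text{in }\Omega\times(0,T),\\[2pt]
m_t+\big(m^2/H+H^2/2\big)_x=\kappa m_{xx}+\xi & \text{in }\Omega\times(0,T),\\[2pt]
m=H_x=0 & \text{on }\p\Omega\times(0,T),\\[2pt]
(H,m)(\cdot,0)=(1,0) & \text{in }\Omega,
\end{array}\right.
\end{equation}
where the control $\xi$ vanishes outside a subset $\omega$ of $\Omega$. Court, Kunisch and Pfeiffer~\cite{CKP} introduced the problem
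\begin{equation}\label{pb}\tag{$\mathcal P$}
\left\{\begin{array}{l}
\displaystyle\sup_{(\xi,\eta)}\ J(\xi,\eta):=H(\eta,T)-1-\frac\alpha2\|\xi\|^2,\\[6pt]
\text{subject to system~\eqref{sys}, }\ \|\xi\|^2\le E_0\ \text{ and }\ \eta\in\mathscr G,
\end{array}\right.
\end{equation}
in which $\|\cdot\|$ is the $\LL^2$ norm and the position $\eta$ of the crest is optimized as well. They derived optimality conditions for $\kappa>0$, computed with $\kappa=0$, and left aside both the limit $\kappa\to0$ and the presence of shocks. We have added to their boundary condition the Neumann condition for $H$, which conserves the mass.

Linearization gives no information on this limit, even for small controls, because an $\LL^2$ force does not bound the point values of a linear wave. What limits the height is breaking. A pulse of amplitude $\e$ needs a width of order $\e$ to survive over a unit distance, and then it costs an energy of order $\e^3$. We prove that this mechanism determines the optimum, and we compute the constant. For instance, let $\omega=(0,l)$, fix $\eta>l$, and assume $\eta+l\le T\le 2L-\eta-l$. As $\kappa\to0$ and then $E\to0$,
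\begin{equation}\label{example}
\sup_{\|\xi\|^2\le E}\big(H(\eta,T)-1\big)\ \sim\ \Big(\frac E4\Big)^{1/3}\Big(\operatorname{arccosh}\frac{\eta+l}{\eta-l}\Big)^{2/3}.
\end{equation}
Theorem~\ref{th1} gives the law for any finite union of intervals $\omega$, any $T$, and $\eta$ free in a compact subset of $\Omega\setminus\overline\omega$. It also gives the value of~\eqref{pb} for small $E_0$ and $\alpha\to\infty$. Theorem~\ref{th2} describes the asymptotically optimal controls.

The main difficulty is that small controls do not have small solutions. By Theorem~\ref{th3}, an arbitrarily small budget produces arbitrarily large heights inside $\omega$ when $\kappa$ is small. The upper bound in~\eqref{example} must therefore be proved for solutions which are not uniformly bounded in $\LL^\infty$ or in $\mathrm{BV}$, and for which no uniform lower bound on $H$ is available.

\paragraph{Link with earlier work.}
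Optimality conditions in the presence of shocks are known for scalar laws~\cite{Ulbrich} and for piecewise regular solutions of systems~\cite{BM}; their structural assumptions are discussed in~\cite{BN}. Being necessary conditions, they do not bound the value. Pointwise bounds by invariant regions~\cite{DiPerna} would require $\xi/H\in\LL^1(0,T;\LL^\infty)$, and the decay theory of~\cite{GL} requires small oscillation. For large solutions, Golding~\cite{Golding} obtained one-sided pointwise estimates on the Riemann invariants of gas dynamics with $\gamma=3$, where the two characteristic families decouple. Talamini~\cite{Talamini} proved an $\LL^4$ dispersive estimate for bounded vanishing viscosity solutions of $2\times2$ systems, and lists $\LL^\infty$ decay as open. The reduction of weak waves to the Burgers equation is justified in~\cite{JMR} for regular solutions, and in~\cite{DM} in $\LL^1$ for solutions of small variation. A cubic cost for large velocities appears in the instanton calculus for the Burgers equation with spatially smooth noise~\cite{GM}. We are not aware of an earlier sharp pointwise bound, under $\LL^2$ forcing, for a genuinely nonlinear system.

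\paragraph{Method.}
We apply a maximum principle to an average of the state taken ahead of the current point. The weight is explicit, and it turns out to be the profile of the optimal control. The argument borrows the doubling of variables~\cite{CL} and the perturbed test function idea~\cite{Evans}, applied here to primitives of conserved quantities. The perturbation is a primitive of an entropy of Lions, Perthame and Tadmor~\cite{LPT}. It forces the state to be close to rest at the maximum point, whatever happens elsewhere. Shortly before time $T$, the average is gradually exchanged for the point value of a Riemann invariant.

\paragraph{Plan.}
The results are stated in section~\ref{sec-pb}. Section~\ref{sec-unif} contains estimates which are uniform in $\kappa$, and section~\ref{sec-upper} the sharp upper bound. In section~\ref{sec-lower} we construct controls and complete the proofs. Section~\ref{sec-conc} concludes. The algebraic properties of the entropy are checked in the Appendix.

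\paragraph{Notation.}
The norm and scalar product of $\LL^2(\Omega\times(0,T))$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We set $h=H-1$, $u=(h,m)$, $c=\sqrt H$, and
\begin{gather*}
w=v+2c,\qquad z=v-2c,\qquad a=w-2,\qquad b=z+2,\qquad r=|a|+|b|,\\
W=|v|+2c=\max(w,-z),\qquad \lambda=v+c=1+\tfrac34a+\tfrac14b,\\
n=m+h,\qquad \tilde n=m-h,\qquad \cF=m^2/H+h^2/2 .
\end{gather*}
We write $\cD_\beta=\p_t+(1+\beta)\p_x-\kappa\p_x^2$ and $\cD=\p_t+\lambda\p_x-\kappa\p_x^2$. Finally, $\rho\in C_c^\infty(-1,1)$ is an even probability density, and $\rho_\delta=\delta^{-1}\rho(\cdot/\delta)$.

\section{The optimal control problem}\label{sec-pb}

\subsection{The state equation and its unfolding}

Throughout, $T>0$ and $\omega\subset\Omega$ is a finite union of open intervals. A control $\xi\in\LL^2(\omega\times(0,T))$, extended by zero, is \emph{admissible} if~\eqref{sys} has a solution in $\HH^1(0,T;\LL^2(\Omega))\cap\LL^2(0,T;\HH^2(\Omega))$ with $H>0$ on $\overline\Omega\times[0,T]$. We denote by $\mathscr C_\kappa(E)$ the set of admissible controls with $\|\xi\|^2\le E$.

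For $\kappa>0$ and $H>0$ the system is semilinear parabolic, with a smooth nonlinearity. Its solution is unique, and it is smooth if $\xi\in C_c^\infty(\omega\times(0,T))$; we call such controls \emph{smooth}. By the implicit function theorem, as in~\cite[Theorem~1]{CKP}, admissible controls form an open set on which $\xi\mapsto u\in C(\overline\Omega\times[0,T])$ is continuous. Upper bounds therefore need only be proved for smooth admissible controls.

We extend $H$ as an even function of $x$, and $m$, $\xi$ as odd ones, all with period $2L$. The equations then hold on $\R$, we have $z(x,t)=-w(-x,t)$, and $\xi$ vanishes outside the open set
\[
\hat\omega=(\omega\cup(-\omega))+2L\mathbb Z .
\]
For $f$ compactly supported in $x$, set $\Pi f(x,t)=\sum_{j\in\mathbb Z}\big(f(x+2jL,t)-f(-x+2jL,t)\big)$. Then $\langle\xi,\Pi f\rangle=\int_0^T\!\int_\R\xi f\dd x\dd t$.

\subsection{The gain of a ray and the profile of the control}\label{sec-kernel}

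Let $\bar x\in\R$ be at positive distance from $\hat\omega$. With the ray $t\mapsto\bar x-T+t$ we associate
\begin{equation}\label{deftheta}
\chi(t)=\one_{\hat\omega}(\bar x-T+t),\qquad M(t)=\int_t^T(T-t')\chi(t')\dd t',\qquad \theta(\bar x)=\int_0^T\frac{\chi(t)}{\sqrt{2M(t)}}\dd t,
\end{equation}
the last integrand being zero where $\chi=0$. Two rays reach a point $\eta\in\Omega\setminus\overline\omega$ at time $T$, one from each side, and we set
\[
\Theta(\eta)=\theta(\eta)+\theta(-\eta).
\]

Choose $d\in(0,\min(1,T))$ with $\dist(\bar x,\hat\omega)\ge4d$, and let $t_1=T-d$. Then $\chi=M=0$ on $[t_1,T]$. Let $\varpi$ be the measure consisting of an atom of mass $1/T$ at $0$ and of the density $(T-t)^{-2}$ on $(0,t_1)$. Thus $\varpi([0,t])=1/(T-t)$ for $t\le t_1$. For $\delta\ge0$, $s\ge0$ and $y>0$ define
\begin{gather*}
G^\delta(s,t)=\Big(\sqrt{2(M(t)+\delta)}-s(M(t)+\delta)\Big)_+,\\
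k^\delta(s,t)=(T-t)\int_{[0,t]}G^\delta(s,\cdot)\dd\varpi,\qquad q^\delta(y,t)=\big|\{s>0:\ k^\delta(s,t)>y\}\big|,
\end{gather*}
and $q^\delta=0$ for $y\le0$. Each $q^\delta$ has bounded support. The \emph{profile} $q=q^0$ does not depend on $d$. We write $\chi_{\bar x}$ and $q_{\bar x}$ when the ray has to be specified.

\begin{lemma}\label{lem-kernel}
We have $\theta\le T/\dist(\bar x,\hat\omega)$ and $\iint\chi q^2\dd y\dd t=\frac23\theta$. For $\delta>0$, the function $k^\delta$ vanishes for $s\ge\sqrt{2/\delta}$, its derivative $\p_tk^\delta$ is bounded and is continuous for $t\neq t_1$, and
\begin{equation}\label{defmu}
\int_0^\infty k^\delta(s,t)\dd s=\mu(t):=\min\big(1,(T-t)/d\big).
\end{equation}
As $\delta\to0$, we have $\iint(\p_tk^\delta)^2\dd s\dd t\to\frac23\theta$ and $\chi q^\delta\to\chi q$ in $\LL^2$.
\end{lemma}

\begin{proof}
The identity $\sqrt{2M(t)}=\int_t^T(T-t')\chi/\sqrt{2M}\dd t'$, together with $\sqrt{2M(0)}\le T$, gives the bound on $\theta$. By Fubini's theorem it also gives $\int\sqrt{2M}\dd\varpi=\theta$. Whenever $M+\delta>0$,
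\[
\int_0^\infty G^\delta\dd s=1,\qquad \int_0^\infty (G^\delta)^2\dd s=(M+\delta)\int_0^\infty 2sG^\delta\dd s=\tfrac23\sqrt{2(M+\delta)} .
\]
The first equality yields~\eqref{defmu}. Dropping the index, we have $k+(T-t)k_t=G\one_{\{t<t_1\}}$ and $k(s,0)=G(s,0)$. Hence $k_t^2+\p_t\big(k^2/(T-t)\big)=G^2\one_{\{t<t_1\}}/(T-t)^2$, and so
\[
\iint(\p_tk^\delta)^2\dd s\dd t=\iint (G^\delta)^2\dd s\dd\varpi=\tfrac23\int\sqrt{2(M+\delta)}\dd\varpi .
\]
Since $k^\delta$ is nonincreasing in $s$, we have $\int(q^\delta)^2\dd y=\int2sk^\delta\dd s$. Therefore
\[
\iint\chi(q^\delta)^2\dd y\dd t=\iint 2sMG^\delta\dd s\dd\varpi\le\tfrac23\int\sqrt{2(M+\delta)}\dd\varpi,
\]
with equality for $\delta=0$. Finally $k^\delta\to k^0$ pointwise, so $\liminf q^\delta\ge q$. Expanding $\iint\chi(q^\delta-q)^2$ and applying Fatou's lemma to the cross term gives the last claim.
\end{proof}

\subsection{Main results}

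In Theorems~\ref{th1} and~\ref{th2}, $\mathscr G$ is a nonempty compact subset of $\Omega\setminus\overline\omega$, possibly a single point, and $\Theta_*=\sup_{\mathscr G}\Theta$. A formula containing $\Lim$ holds both with $\limsup$ and with $\liminf$ in its place.

\begin{theorem}\label{th1}
{\rm(i)} The largest elevation satisfies
\[
\lim_{E\to0}\ \Lim_{\kappa\to0}\ E^{-1/3}\sup_{\xi\in\mathscr C_\kappa(E),\ \eta\in\mathscr G}\big(H(\eta,T)-1\big)=\Big(\frac{\Theta_*^2}{4}\Big)^{1/3}.
\]
{\rm(ii)} There is $E_*>0$, depending only on $L$, $T$, $\omega$ and $\mathscr G$, such that for $0<E_0\le E_*$ the value of~\eqref{pb} satisfies
\[
\lim_{\alpha\to\infty}\ \Lim_{\kappa\to0}\ \sqrt\alpha\sup_{\xi\in\mathscr C_\kappa(E_0),\ \eta\in\mathscr G}J(\xi,\eta)=\sqrt{\frac2{27}}\ \Theta_* .
\]
\end{theorem}

\begin{theorem}\label{th2}
Assume $\Theta_*>0$. Consider a sequence $\alpha\to\infty$ and set $\e=\sqrt{3/(8\alpha)}$. Let $0<\kappa\le\e^{24}$, $\xi\in\mathscr C_\kappa(E_*)$ and $\eta_\e\in\mathscr G$ be sequences such that $\eta_\e\to\eta$ and $\sqrt\alpha\,J(\xi,\eta_\e)\to\sqrt{2/27}\,\Theta_*$. Then $\Theta(\eta)=\Theta_*$ and $\|\xi-\xi^*\|=o(\|\xi^*\|)$, where
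\begin{equation}\label{xistar}
\xi^*=\Pi\Big[\frac{4\e}3\sum_\pm\chi_{\pm\eta}(t)\,q_{\pm\eta}\Big(\frac{x-x_\pm(t)}\e,t\Big)\Big]
\end{equation}
for some measurable functions $x_\pm$ with $|x_\pm(t)-(\pm\eta_\e-T+t)|\le\e^{2/3}$.
\end{theorem}

\begin{theorem}\label{th3}
If $\eta\in\omega$, then $\sup_{\xi\in\mathscr C_\kappa(E)}H(\eta,T)\to+\infty$ as $\kappa\to0$, for every $E>0$.
\end{theorem}

In particular, if $\mathscr G$ meets $\omega$, the value of~\eqref{pb} tends to $+\infty$ as $\kappa\to0$, for all $\alpha$ and $E_0$.

\begin{remark}
With gravity $g$ and depth $H_0$, the law~{\rm(i)} reads $(H-H_0)^3\sim\Theta_*^2E/(4g\sqrt{gH_0})$, where $\Theta$ is computed with $\sqrt{gH_0}\,T$ in place of $T$.
\end{remark}

\begin{remark}
Let $\omega=(0,l)$, as in the one-dimensional experiment of~\cite{CKP}, and $\eta+l\le T\le2L-\eta-l$. Then $\theta(-\eta)=0$ and
\[
\Theta(\eta)=\int_{\eta-l}^{\eta+l}\frac{\dd\tau}{\sqrt{\tau^2-(\eta-l)^2}}=\operatorname{arccosh}\frac{\eta+l}{\eta-l},
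\]
which gives~\eqref{example}. It is suggested in~\cite{CKP} that neither $T$ nor the location of the crest affects the maximum. In our regime the leading term is indeed independent of $T$ in this range, but it is strictly decreasing in $\eta$. The factors $\chi_{\pm\eta}$ in~\eqref{xistar} are consistent with the sparsity in time observed there.
\end{remark}

\section{Estimates uniform in the viscosity}\label{sec-unif}

In this section $\xi$ is smooth and admissible, and the constants do not depend on $\kappa$ or $\xi$.

\subsection{A truncated energy and two potentials}

The work $\int\xi v$ is not controlled by $\|\xi\|$ and the physical energy when $H$ is small. We therefore use an entropy which grows only linearly in $m$. Let $\dd\nu=\frac1{2\pi}\sqrt{4-s^2}\dd s$ on $[-2,2]$; this probability measure has mean $0$ and variance $1$. By~\cite{LPT}, for every smooth $\phi$ the functions
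\[
\mathsf E_\phi=H\int\phi(v+cs)\dd\nu(s),\qquad \mathsf G_\phi=H\int\big(v+\tfrac{cs}2\big)\phi(v+cs)\dd\nu(s)
\]
form an entropy pair, and $\mathsf E_\phi$ is convex in $u$ if $\phi$ is convex. Thus
\begin{equation}\label{entropy}
\p_t\mathsf E_\phi+\p_x\mathsf G_\phi=\kappa\p_x^2\mathsf E_\phi-\kappa\,\mathsf E_\phi''(u_x,u_x)+\xi\,\p_m\mathsf E_\phi .
\end{equation}
Fix $R=64/\nu([1,\frac32])$ and an even smooth convex function $\phi$, with $\phi(s)=s^2/2$ for $|s|\le R$, $\phi''\le1$, and $\phi''=0$ for $|s|\ge R+1$. Set
\[
\cE=\mathsf E_\phi-H+\tfrac12,\qquad \cG=\mathsf G_\phi-m,\qquad \cQ=\lambda\cE-\cG .
\]
The pair $(\cE,\cG)$ also satisfies~\eqref{entropy}, and $\cE=\frac12Hv^2+\frac12h^2$ for $W\le R$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem-alg}
\begin{itemize}
\item[(i)] We have $C^{-1}\min(|u|,|u|^2)\le\cE\le C(1+HW)$ and $|\p_m\cE|^2\le C\cE$. If $W\ge3$, then $1+HW\le C\cE$.
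\item[(ii)] If $W\ge R$ and $w\ge0$, then $\cQ\ge\frac14(1+c^3)W$.
\item[(iii)] As $r\to0$, we have $n=a+O(r^2)$, $\cE=\frac14(a^2+b^2)+O(r^3)$, and
\[
\cF=\tfrac38a^2+O(|b|r+r^3),\qquad \cG-\cE=-\tfrac12b^2+\tfrac18a^3+O(|b|r^2+r^4).
\]
\item[(iv)] For each $W_1$ there is $C$ such that, for $W\le W_1$ and $\beta=\lambda-1$,
\[
\cQ\ge C^{-1}(b^2+r^3)-C\max(-a,0)^3,\qquad \big|\cF-\beta n+\tfrac23\beta^2\big|\le C(|b|r+r^3).
\]
\end{itemize}
\end{lemma}

From~\eqref{entropy} and~(i) we get $\frac{\mathrm d}{\mathrm dt}\int_\Omega\cE\le C\|\xi(t)\|_{\LL^2}(\int_\Omega\cE)^{1/2}$, and then
\begin{equation}\label{energy}
\sup_t\int_\Omega\cE\dd x+\int_0^T\!\!\int_\Omega\big(\kappa\,\cE''(u_x,u_x)+|\xi\,\p_m\cE|\big)\dd x\dd t\le C\|\xi\|^2 .
\end{equation}
Fix an integer multiple $L'$ of $L$ with $L'\ge L+T+2$. For $|x|\le L'$ define
\[
N(x,t)=\int_x^{L'}\cE(x',t)\dd x'+\int_t^T\!\!\int_{-L'}^{L'}|\xi\,\p_m\cE|\dd x'\dd t',\qquad Y(x,t)=\int_0^xh(x',t)\dd x' .
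\]
By symmetry $\cG=\cE_x=0$ at $x=L'$, so~\eqref{entropy} gives $N_t\le\cG+\kappa N_{xx}$. Likewise $Y_t=-m+\kappa Y_{xx}$. Hence
\begin{gather}
N_x=-\cE,\qquad \cD_\beta N\le\cG-(1+\beta)\cE,\qquad \cD N\le-\cQ,\qquad 0\le N\le C\|\xi\|^2,\label{eqN}\\
\cD Y=c^3+c-w,\qquad \cD(x+Y)=c^3,\qquad |Y|\le C(\|\xi\|+\|\xi\|^2).\label{eqY}
\end{gather}

\subsection{A corrected Riemann invariant}

The equation for $w$ contains the drift $2\kappa H_x/H$, which is singular at vacuum. We compensate for it with a logarithmic term. For $0<\iota\le\frac12$ let
\[
Z_\iota=\zeta-4+\iota\log H,\qquad \zeta=\sqrt{8\max(w,0)} .
\]
Note that $Z_\iota=0$ at rest, and that $\zeta-4\le a$ when $w\ge0$.

\begin{lemma}\label{lem-Z}
At any point where $\xi=0$ and $\zeta\ge3$, the function $Z=Z_\iota$ satisfies, with an absolute constant $C$,
\begin{equation}\label{eqZ}
\cD Z\le C\Big(\frac{\kappa Z_x^2}{\iota+c/\zeta}+\frac{\kappa Z_x^2}\zeta+\frac{\iota^2c\zeta}\kappa+\frac{\iota^3\zeta^2}\kappa+\iota\zeta|Z_x|\Big).
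\end{equation}
\end{lemma}

\begin{proof}
With $\ell=H_x/H$, system~\eqref{sys} gives $\cD w=2\kappa\ell w_x-\frac32\kappa c\ell^2$ and $\cD\log H=2c\ell-w_x+\kappa\ell^2$. Since $4w_x/\zeta=Z_x-\iota\ell$, the chain rule yields
\[
\cD Z=2\kappa\ell Z_x-\kappa\Big(\iota+\frac{6c}\zeta\Big)\ell^2+\frac\kappa\zeta(Z_x-\iota\ell)^2+2\iota c\ell-\frac{\iota\zeta}4(Z_x-\iota\ell).
\]
We use the three inequalities
\[
\frac\kappa\zeta(Z_x-\iota\ell)^2\le\frac{2\kappa Z_x^2}\zeta+\frac{\kappa\iota\ell^2}3,\qquad
2\iota c\ell\le\frac{\kappa c\ell^2}\zeta+\frac{\iota^2c\zeta}\kappa,\qquad
\frac{\iota^2\zeta\ell}4\le\frac{\kappa\iota\ell^2}3+\frac{\iota^3\zeta^2}\kappa .
\]
The remaining terms in $\ell$ are at most $2\kappa\ell Z_x-\frac\kappa3(\iota+c/\zeta)\ell^2\le3\kappa Z_x^2/(\iota+c/\zeta)$.
\end{proof}

\subsection{A bound away from the control region}

\begin{proposition}\label{prop-local}
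For $d\in(0,1]$ there are $E(d)>0$ and $C(d)$ with the following property. If $\|\xi\|^2\le E(d)$, $\kappa\le\frac12$ and $\dist(x_0,\hat\omega)\ge d$, then $Z_\kappa(\pm x_0,t)\le C(d)$ and $H(x_0,t)\le C(d)$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
\textit{Step 1. Choice of a point.}
We may assume $|x_0|\le L$. Choose $E(d)$ so that $|Y|\le d/8$ and $N\le1$. Write $Z=Z_\kappa$, $\check Z(x,t)=Z(-x,t)$, and let $y=x+Y$ be the mass coordinate. The region $\{|y-x_0|\le d/2\}$ is compact, and $\xi=0$ there. Let $A_*$ be the maximum over this region of
\[
\big(d/2-|y-x_0|\big)^9\max(Z,\check Z).
\]
It suffices to bound $A_*$ by an absolute constant. Indeed, this bounds $Z$ and $\check Z$ at $x_0$, and hence $W$ whenever $H\ge1$.

Suppose that $A_*$ is large. Replacing $x_0$ by $-x_0$ if necessary, the maximum is attained at a point where $\max(Z,\check Z)=Z=:A\ge A_*$. Let $y_1$ be the value of $y$ there. If $A_*\ge20^9$, then $A^{-1/9}\le\frac1{20}(d/2-|y_1-x_0|)$. Since $(20/19)^9\le2$, we get
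\[
\max(Z,\check Z)\le2A\quad\text{on }\mathcal S=\{(x,t):\ |y-y_1|\le A^{-1/9}\}.
\]

\textit{Step 2. A barrier.}
On $\mathcal S$ consider
\[
\Phi=\tfrac12A+2A^{11/9}(y-y_1)^2-AY-A^{-7/8}(N+N^2).
\]
We have $\Phi\ge A/4$ everywhere, $\Phi>2A$ on the lateral boundary, and $\Phi<A$ where $y=y_1$. As $Z=0$ at $t=0$, there is a first contact point, away from the lateral boundary, at which
\begin{equation}\label{contact}
Z=\Phi,\qquad Z_x=\Phi_x,\qquad \cD Z\ge\cD\Phi .
\end{equation}
If $H\ge1$ at this point, then $\sqrt{8W}\le2A+4$, so $\log H\le C\log A$. If $H\le1$, then $A/4\le\zeta\le2A+4+|\log H|$, and $W=w$. In both cases, for large $A$,
\[
\zeta\ge A/5,\qquad W\ge w=\zeta^2/8\ge R,\qquad c\zeta\le c\sqrt{8W}\le C(1+cA).
\]
Lemma~\ref{lem-alg}(i) then gives $C^{-1}c^2A^2\le\cE\le C(1+c^2A^2)$. Consequently
\[
|Z_x|=|\Phi_x|\le C(A+A^{9/8}c^2).
\]
By~\eqref{eqN}, \eqref{eqY} and Lemma~\ref{lem-alg}(ii),
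\begin{align*}
\cD\Phi&\ge-4A^{10/9}c^3-4\kappa A^{11/9}c^4+A(w-1-2c^3)+A^{-7/8}(\cQ+2\kappa\cE^2)\\
&\ge C^{-1}\mathcal B,\qquad\text{where }\ \mathcal B:=A\zeta^2+A^{9/8}c^3+\kappa A^{25/8}c^4 .
\end{align*}

\textit{Step 3. Contradiction.}
We apply~\eqref{eqZ} with $\iota=\kappa$, noting that $\mathcal B\ge A^3/25$. If $c\le A^{1/6}$, the first two terms are at most $CZ_x^2\le CA^{35/12}$. If $c\ge A^{1/6}$, then $\zeta\le CA$, and they are at most $C\kappa(\zeta/c+1)Z_x^2\le C\kappa A^{37/12}c^4$. The last three terms are at most
\[
C\big(\zeta^2+A(1+c^3)+\kappa A^{17/8}(1+c^4)\big).
\]
Altogether $\cD Z\le CA^{-1/24}\mathcal B$, which contradicts~\eqref{contact} for large $A$.
\end{proof}

\section{The sharp upper bound}\label{sec-upper}

Fix $K>0$ and $\bar x\in[-L,L]$ at positive distance from $\hat\omega$, with the notation of section~\ref{sec-kernel}. We consider sequences
\[
\e\to0,\qquad 0<\kappa\le\e^{24},\qquad x_\e\to\bar x,\qquad \xi\in\mathscr C_\kappa(K\e^3)\ \text{ smooth},
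\]
and we set $\gamma(t)=x_\e-T+t$. All statements are for $\e$ small enough.

Lemma~\ref{lem-alg}(i) gives $|u|\le C(\sqrt\cE+\cE)$. By~\eqref{energy} and the Cauchy--Schwarz inequality, fixed functions $f$ with bounded support satisfy
\begin{align}
\int|f(y)|\,|u(x+\e y,t)|\dd y&\le C_0\big(\e\|f\|_{\LL^2}+\e^2\|f\|_{\LL^\infty}\big),\label{avu}\\
\int_0^T\sup_x\int|f(y,t)|\,|\xi(x+\e y,t)|\dd y\dd t&\le C_0\,\e\|f\|_{\LL^2},\label{avxi}
\end{align}
where $C_0$ depends only on $K$, $L$ and $T$.

\subsection{On the waves of the opposite family}

\begin{lemma}\label{lem-trans}
Fix $\delta_1>0$ and let $\Lambda(t)=\e^{-1}\sup_{|x-\gamma(t)|\le2\e^{2/3}}|\rho_{\delta_1\e}*\tilde n|(x,t)$. Then $\Lambda\le C$ and $\int_0^T\Lambda\dd t\le C\e^{1/6}$, with $C$ independent of $\e$.
\end{lemma}

\begin{proof}
The first bound follows from~\eqref{avu}. The flux of $\tilde n$ is not controlled by $\cE$, so we truncate. Let $\phi_0$ be smooth and odd, equal to $s$ on $[-3,3]$, constant on $[R,\infty)$, with $|\phi_0''|\le1$. Set
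\[
\hat n=\mathsf E_{\phi_0}-h,\qquad \hat\cF=\mathsf G_{\phi_0}-m+\hat n-\tfrac12 .
\]
For $W\le3$ we have $\hat n=\tilde n$ and $\hat\cF=\cF\le2\cE$. For $W\ge3$, the functions $\hat n$, $\tilde n$ and $\hat\cF$ are $O(1+HW)$. Hence $|\hat n-\tilde n|+|\hat\cF|\le C\cE$ everywhere. Moreover $|\p_m\hat n|\le C$, and $|\hat n''(u_x,u_x)|\le\cE''(u_x,u_x)$ because $\phi\pm\phi_0$ are convex. By~\eqref{entropy},
\[
\hat n_t-\hat n_x=-\hat\cF_x+\kappa\hat n_{xx}-\kappa\,\hat n''(u_x,u_x)+\xi\,\p_m\hat n .
\]
Thus $U=\rho_{\delta_1\e}*\hat n$ solves $U_t-U_x=f$ with $U(\cdot,0)=0$, where by~\eqref{energy}
\[
\int_0^T\!\!\int_{-L}^L\big(|f|+\e|f_x|\big)\dd x\dd t\le C\e^{3/2}.
\]
From $U(x+t,t)=\int_0^tf(x+2t-t',t')\dd t'$ we deduce $\int_0^T(|U|+\e|U_x|)(x+t,t)\dd t\le C\e^{3/2}$ for every $x$. On an interval $I$ we have $\sup_I|U|\le\int_I(|U|/|I|+|U_x|)$. Therefore
\[
\int_0^T\sup_{|x-\gamma(t)|\le2\e^{2/3}}|U|\dd t\le C\big(\e^{3/2}+\e^{2/3}\e^{1/2}\big).
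\]
Since $|U-\rho_{\delta_1\e}*\tilde n|\le C\e^2$, the lemma follows.
\end{proof}

\subsection{A maximum principle along a ray}

\begin{proposition}\label{prop-key}
Let $Z=Z_\iota$ with $\iota=\kappa^{2/3}$. Then
\[
Z(x_\e,T)\le\frac49\theta(\bar x)\,\e+\int_0^T\chi(t)\max_{|x-\gamma(t)|\le\e^{2/3}}\int q(y,t)\,\xi(x+\e y,t)\dd y\dd t+o(\e).
\]
\end{proposition}

\begin{proof}
Fix $\delta_0,\delta_1,\delta_2\in(0,1)$, and set $k=k^{\delta_0}$ and $S=\sqrt{2/\delta_0}$. Constants $C$ may depend on $\delta_0$ and $\delta_1$, and constants $C'$ also on $\delta_2$. None of them depends on $\e$.

\medskip
\textit{Step 1. The one-sided average.}
For a function $f(x,t)$ define
\[
\bar f(x,t)=\frac1\e\int_0^S\!\!\int\rho(y)\int_x^{x+\e k(s,t)+\delta_1\e y}f(x',t)\dd x'\dd y\dd s=\int\bar q(y,t)f(x+\e y,t)\dd y .
\]
The kernel $\bar q$ has bounded support and $|\bar q|\le S$. The difference $\bar q-q^{\delta_0}$ is an integral over $s\in(0,S)$ of functions bounded by $\one_{\{|y-k(s,t)|\le\delta_1\}}$. Hence
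\begin{equation}\label{qbar}
\|(\bar q-q^{\delta_0})(\cdot,t)\|_{\LL^2}\le S\sqrt{2\delta_1}.
\end{equation}
Write $f^\sharp=(\rho_{\delta_1\e}*f)(x+\e k(s,t),t)$. By~\eqref{avu}, $|\bar n|+|u^\sharp|\le C\e$. From the equation $n_t+n_x+\cF_x=\kappa n_{xx}+\xi$ we obtain, for any $\beta\in\R$ and with $\sigma=\beta+\e k_t$,
\begin{equation}\label{barn}
\bar n_x=\frac1\e\int_0^S(n^\sharp-n)\dd s,\qquad
\cD_\beta\bar n=\frac1\e\int_0^S\big(\sigma n^\sharp-\cF^\sharp+\cF-\beta n\big)\dd s+\bar\xi .
\end{equation}
Add the inequalities $m^2/H\ge2\tau m-\tau^2H$ and $h^2/2\ge\tau h-\tau^2/2$, with $\tau=2\sigma/3$. This gives, for \emph{every} state,
\[
\sigma n-\cF\le\tfrac23\sigma^2-\tfrac13\sigma\tilde n+\tfrac49\sigma^2h .
\]
The inequality is preserved by mollification. With~\eqref{defmu}, we get for $|x-\gamma(t)|\le\e^{2/3}$
\begin{equation}\label{Dbarn}
\cD_\beta\bar n\le\frac{2\e}3\int_0^Sk_t^2\dd s+\bar\xi+\frac S\e\Big(\cF-\beta n+\frac23\beta^2\Big)+\frac43\beta\dot\mu+C(|\beta|+\e)\Lambda+C(\beta^2+\e^2).
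\end{equation}

\textit{Step 2. The function to be maximized.}
Let $\psi=0$ on $[0,t_1]$ and $\psi=1-\mu+\e^2$ on $(t_1,T]$. Let $\pi(y)=\e\big(\cosh(\e^{-3/4}y)-1\big)$. With a constant $\Gamma\ge1$ to be fixed in Step~3, set
\[
P=\bar n+\frac{\delta_2}{\e^2}N-\pi(x-\gamma(t))+\psi(t)\max(Z,-\Gamma\e),\qquad p(t)=\max_{|x-\gamma(t)|\le\e^{2/3}}P(x,t).
\]
For $t\ge t_1$ the points under consideration are at distance at least $d$ from $\hat\omega$. There Proposition~\ref{prop-local} gives
\begin{equation}\label{rough}
H\le C,\qquad Z\le C+(\iota-\kappa)\log H\le C .
\end{equation}
The function $p$ is Lipschitz on $[0,t_1]$ and on $(t_1,T]$. By~\eqref{eqN} and~\eqref{rough}, $p(0)\le C\delta_2\e$ and $p(t_1^+)-p(t_1)\le C\e^2$. We claim that for almost every $t$,
\begin{equation}\label{claim}
p'(t)\le\frac{2\e}3\int_0^Sk_t^2\dd s+\max_{|x-\gamma(t)|\le\e^{2/3}}\bar\xi+C\delta_2\e+C'\e\big(\e^{1/4}+\Lambda(t)\big).
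\end{equation}

Let $t\ne t_1$ be a time at which $p$ is differentiable, and let $x$ be a maximum point. Comparing $P(x,t)$ with $P(\gamma(t),t)$ gives
\begin{equation}\label{pibound}
\pi\le C\e+\psi\,(Z+\Gamma\e)_+,
\end{equation}
with $C$ independent of $\Gamma$. Since $\pi(\e^{2/3})\to\infty$, the point $x$ is interior. We also have $|\pi'|\le\e^{-3/4}(\pi+\e)$ and $\kappa\pi''\le\e^2$.

We call the point \emph{active} if $t>t_1$ and $Z(x,t)>-\Gamma\e$. Let $\hat P$ be obtained from $P$ by replacing $\max(Z,-\Gamma\e)$ with $Z$ in the active case, and with $-\Gamma\e$ otherwise. Then $\hat P\le P$, with equality at $(x,t)$. At this point, therefore, $\hat P_x=0$, $\hat P_{xx}\le0$, and $p'(t)=\hat P_t\le\cD_\beta\hat P$ for every $\beta$. By~\eqref{eqN} and~\eqref{Dbarn},
\[
p'(t)\le\frac{2\e}3\int_0^Sk_t^2\dd s+\bar\xi+\mathcal R_\beta,
\]
where
\begin{align*}
\mathcal R_\beta={}&\frac S\e\Big(\cF-\beta n+\frac23\beta^2\Big)+\frac{\delta_2}{\e^2}\big(\cG-(1+\beta)\cE\big)+|\dot\mu|\Big(\max(Z,-\Gamma\e)-\frac43\beta\Big)\\
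&+|\beta\pi'|+C(|\beta|+\e)\Lambda+C(\beta^2+\e^2)+\one_{\rm active}\,\psi\,\cD_\beta Z .
\end{align*}
To prove~\eqref{claim} it remains to choose $\beta$ so that $\mathcal R_\beta\le C\delta_2\e+C'\e(\e^{1/4}+\Lambda)$.

\medskip
\textit{Step 3. The state at the maximum point.}
Suppose first that the point is not active. Then $|\pi'|\le C\e^{1/4}$ by~\eqref{pibound}. The equation $\hat P_x=0$ and~\eqref{barn} give
\[
\Big|n+\frac{\delta_2}{S\e}\cE\Big|\le C_1\e,
\]
with $C_1$ independent of $\Gamma$ and $\delta_2$. We now fix $\Gamma=4(C_1+1)$. The last inequality implies $\cE\le C'\e(|u|+\e)$. By Lemma~\ref{lem-alg}(i) this forces $|u|\le C'\e$, and by Lemma~\ref{lem-alg}(iii),
\begin{equation}\label{inactive}
r\le C'\e,\qquad a+\frac{\delta_2}{4S\e}(a^2+b^2)\ge-\frac\Gamma4\e .
\end{equation}

Suppose next that the point is active. Since $\iota\ge2\kappa$ and $Z\ge-1$, inequality~\eqref{rough} gives $\kappa\log H\ge-C$. The bounds on $Z_\kappa(\pm x,t)$ in Proposition~\ref{prop-local} then give $W\le C$. Since $\iota\log H\le C\iota\le\e^2$, we have
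\[
a\ge\zeta-4\ge Z-\e^2\ge-2\Gamma\e .
\]
In particular $\zeta\ge3$, and $|\pi'|\le C\e^{-3/4}(r+\e)$ by~\eqref{pibound}. The equation $\hat P_x=0$ gives $\psi|Z_x|\le C\e^{-2}$. As $\e^2\le\psi\le2$, Lemma~\ref{lem-Z} yields
\[
\psi\,\cD Z\le C\kappa^{1/3}\psi\,(1+Z_x^2)\le C\kappa^{1/3}\e^{-6}\le C\e^2 .
\]

\textit{Step 4. The point is active, or $a\ge-\Gamma\e$.}
We take $\beta=\lambda-1=\frac34a+\frac14b$. By Step~3, in both situations $W\le C$, $a\ge-2\Gamma\e$, and the term containing $\dot\mu$ is at most $C(|b|+\e^2)$. Here we use that $\dot\mu=0$ for $t<t_1$. Lemma~\ref{lem-alg}(iv) gives
\[
\mathcal R_\beta\le C\Big(\frac{|b|r+r^3}\e+|b|+\frac{r^2+\e^2}{\e^{3/4}}+(r+\e)\Lambda\Big)-\frac{\delta_2}{C\e^2}(b^2+r^3)+C\delta_2\e .
\]
By Young's inequality, the terms containing $b$ add up to at most $C'(r^2+\e^2)$. Writing $r=\e\hat r$ and using $\Lambda\le C$, we obtain
\[
\mathcal R_\beta\le C\delta_2\e+\e\Big(C'\e^{1/4}(\hat r^2+1)+C(\hat r+1)\Lambda-\frac{\delta_2}{2C}\hat r^3\Big)\le C\delta_2\e+C'\e(\e^{1/4}+\Lambda).
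\]

\textit{Step 5. The point is not active, and $a<-\Gamma\e$.}
We take $\beta=0$. The term containing $\dot\mu$ is then nonpositive. Multiplying the second inequality of~\eqref{inactive} by $Sa/(2\e)<0$, we find
\[
\frac{S}{2\e}a^2+\frac{\delta_2}{8\e^2}a^3\le\frac{S\Gamma}8|a|+C'|b|\le\frac S{8\e}a^2+C'|b| .
\]
Together with Lemma~\ref{lem-alg}(iii) and $r\le C'\e$, this gives
\[
\frac S\e\cF+\frac{\delta_2}{\e^2}(\cG-\cE)\le\frac{3S}{8\e}a^2+\frac{\delta_2}{8\e^2}a^3-\frac{\delta_2}{2\e^2}b^2+C'(|b|+\e^2)\le C'\e^2 .
\]
Hence $\mathcal R_0\le C'\e(\e+\Lambda)$, and~\eqref{claim} is proved.

\medskip
\textit{Step 6. Integration.}
Since $q^{\delta_0}(\cdot,T)=0$, estimates~\eqref{avu} and~\eqref{qbar} give $|\bar n(x_\e,T)|\le C_0S\sqrt{2\delta_1}\,\e+o(\e)$. Also $Z(x_\e,T)\le p(T)-\bar n(x_\e,T)+o(\e)$. Integrating~\eqref{claim} and using Lemma~\ref{lem-trans}, we get
\[
Z(x_\e,T)\le\frac{2\e}3\iint k_t^2\dd s\dd t+\int_0^T\max_{|x-\gamma(t)|\le\e^{2/3}}\bar\xi\dd t+\big(C_0S\sqrt{2\delta_1}+C\delta_2\big)\e+o(\e).
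\]
The maximum of $\bar\xi$ vanishes unless $\bar x-T+t$ is within distance $o(1)$ of $\hat\omega$. The set of such times at which $\chi=0$ has measure $o(1)$. By~\eqref{avxi} we may thus replace the kernel $\bar q$ by $\chi\bar q$, with an error $o(\e)$. We may then replace it by $\chi q$, with an error at most
\[
C_0\e\big(S\sqrt{2\delta_1T}+\|\chi(q^{\delta_0}-q)\|_{\LL^2}\big).
\]
After $\e\to0$, we let $\delta_2$, then $\delta_1$, then $\delta_0$ tend to zero, and conclude with Lemma~\ref{lem-kernel}.
\end{proof}

\subsection{Consequence for the cost functional}

\begin{corollary}\label{coro}
Consider sequences $\e\to0$, $0<\kappa\le\e^{24}$, $\eta_\e\to\eta\in\Omega\setminus\overline\omega$ and $\xi\in\mathscr C_\kappa(K\e^3)$, with $H(\eta_\e,T)\ge1$. There are functions $\xi^*$ of the form~\eqref{xistar} such that $\|\xi^*\|^2=\frac{32}{27}\Theta(\eta)\e^3+o(\e^3)$ and
\begin{equation}\label{stab}
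H(\eta_\e,T)-1-\frac3{16\e^2}\|\xi\|^2\le\frac49\Theta(\eta)\,\e-\frac3{16\e^2}\|\xi-\xi^*\|^2+o(\e).
\end{equation}
\end{corollary}

\begin{proof}
By approximation we may assume that $\xi$ is smooth, at the price of increasing $K$ and knowing only $H(\eta_\e,T)\ge\frac12$. We apply Proposition~\ref{prop-key} with $x_\e=\pm\eta_\e$. Let $B_\pm=O(\e)$ be the two right-hand sides, and let $x_\pm(t)$ be the smallest maximizers in them. Since $\iota\log H\ge-\e^2$, we get $a(\pm\eta_\e,T)\le B_\pm+O(\e^2)$. Now $4(c-1)(\eta_\e,T)=a(\eta_\e,T)+a(-\eta_\e,T)$. Hence
\[
H(\eta_\e,T)-1\le\frac{B_++B_-}2+O(\e^2)=\frac29\Theta(\eta)\e+\frac3{8\e^2}\langle\xi,\xi^*\rangle+o(\e).
\]
Since $0<\eta<L$, the two rays are distinct modulo $2L$. They meet their mirror images at finitely many times. The terms which make up $\xi^*$ therefore have disjoint supports outside a set of times of measure $o(1)$. By Lemma~\ref{lem-kernel}, $\|\xi^*\|^2=\frac{16}9\cdot\frac23\Theta(\eta)\e^3+o(\e^3)$. We conclude with $2\langle\xi,\xi^*\rangle=\|\xi\|^2+\|\xi^*\|^2-\|\xi-\xi^*\|^2$.
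\end{proof}

\section{Construction of controls, and proof of the main results}\label{sec-lower}

\subsection{For the Burgers equation}

Up to a common time-dependent translation, the curves $t\mapsto k^0(s,t)$ are the characteristics of the extremal wave. They leave a caustic one after another, and all of them focus at time $T$. The next lemma regularizes this flow.

\begin{lemma}\label{lem-burgers}
Let $\chi$ and $\theta$ be given by~\eqref{deftheta}, and let $\delta>0$. There exist $V\in C_c^\infty(\R\times[0,T])$ and $F\in C_c^\infty(\R\times\{t\in(0,T):\chi(t)=1\})$ such that
\[
V_t+VV_y=F,\qquad V(\cdot,0)=0,\qquad V(0,T)\ge\theta-\delta,\qquad \iint F^2\dd y\dd t\le\tfrac23\theta+\delta .
\]
\end{lemma}

\begin{proof}
\textit{Step 1. A monotone flow.}
Let $k=k^0$, $G=G^0$, and
\[
X(s,t)=k(s,t)+\int_0^t(t-t')\frac{\chi(t')}{\sqrt{2M(t')}}\dd t',\qquad 0\le s\le S,
\]
with $S$ to be chosen. From $k+(T-t)k_t=G$ we get $k_t(s,0)=0$ and
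\[
k_{tt}=\frac{G_t}{T-t}=\chi\Big(s-\frac1{\sqrt{2M}}\Big)\one_{\{s^2M<2\}} .
\]
Thus $X_t(\cdot,0)=0$, and $X_{tt}=\chi s$ where $s^2M<2$. Where $s^2M\ge2$ we have $0\le X_{tt}\le\chi s/2$, and also $k=0$, because $M$ is nonincreasing. The function $X$ is Lipschitz and nonincreasing in $s$, and
\[
\iint X_{tt}^2|X_s|\dd s\dd t=\iint\chi s^2|k_s|\dd s\dd t\le\iint2\chi sk\dd s\dd t\le\tfrac23\theta .
\]
Since $G\le1/(2s)$, we have $X_t(S,T)=\theta-\int G(S,\cdot)\dd\varpi\ge\theta-\delta/2$ for large $S$.

We extend $X$ by $X(s,t)=X(0,t)$ for $s<0$. For $s>S$ we keep the initial data of $X(S,\cdot)$ and impose $X_{tt}(s,t)=X_{tt}(S,t)\one_{\{t<S+T-s\}}$. The extension is still Lipschitz and nonincreasing in $s$. Its acceleration is bounded and vanishes for $s\notin[0,S+T]$. The integral above is unchanged, because $X_{tt}X_s=0$ almost everywhere on the added part.

\textit{Step 2. Smoothing.}
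Replace $X$ by $\rho_\sigma*X-\sigma s$, with convolution in $s$. Then $X_s\le-\sigma$. As $\sigma\to0$, the integral $\iint X_{tt}^2|X_s|$ converges to its former value by dominated convergence, and so does $X_t(S,T)$ by continuity. Fix a small $\sigma$. Keeping the initial data, approximate $X_{tt}$ in $\LL^2(0,T;C^1(\R))$ by smooth functions with compact support in $(-1,S+T+1)\times\{t\in(0,T):\chi(t)=1\}$. This changes $X_s$ and $X_t$ uniformly little.

Each $X(\cdot,t)$ is now a diffeomorphism of $\R$. After a translation which makes $X(S,T)=0$, the formulas $V(X,t)=X_t$ and $F(X,t)=X_{tt}$ define the required pair.
\end{proof}

\subsection{For the Shallow-Water equations}

We use the classical theory of smooth solutions of symmetrizable hyperbolic systems~\cite{Majda}: local existence, continuous dependence, finite speed of propagation, and continuation as long as the solution is bounded in $C^1$ with $H$ bounded below. The next lemma is an elementary case of weakly nonlinear geometric optics (compare~\cite{JMR}).

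Consider a finite or periodic family of distinct points $x_j$, with corresponding pairs $(V_j,F_j)$ as in Lemma~\ref{lem-burgers}. Set
\[
(a_0,\xi_+)(x,t)=\frac{4\e}3\sum_j(V_j,F_j)\Big(\frac{x-x_j-t}\e,t\Big).
\]
Let $(b_0,\xi_-)(x,t)$ be either zero or $-(a_0,\xi_+)(-x,t)$.

\begin{lemma}\label{lem-go}
For small $\e$, the equations with $\kappa=0$ and $\xi=\xi_++\xi_-$ have a smooth solution on $\R\times[0,T]$ starting from rest. It satisfies $|a-a_0|+|b-b_0|\le C\e^2$.
\end{lemma}

\begin{proof}
The equations are
\[
a_t+(1+\tfrac34a+\tfrac14b)a_x=\xi/H,\qquad b_t+(-1+\tfrac14a+\tfrac34b)b_x=\xi/H .
\]
For small $\e$ the terms of $a_0$ have disjoint supports, so $\p_ta_0+(1+\frac34a_0)\p_xa_0=\xi_+$. The error $e=a-a_0$ thus satisfies
\begin{equation}\label{error}
(\p_t+\lambda\p_x)e=-(\tfrac34e+\tfrac14b)\p_xa_0+\xi_-+\xi\,(1/H-1).
\end{equation}
Let $\tilde e=b-b_0$, and let $D(t)$ be the supremum of $\e^{-1}(|e|+|\tilde e|)+|e_x|+|\tilde e_x|$ on $\R\times[0,t]$. The $i$-th space derivatives of $a_0$, $b_0$ and $\xi_\pm$ are $O(\e^{1-i})$. The functions $b_0$ and $\xi_-$ are supported in a union $\Sigma$ of strips of width $O(\e)$ moving with speed $-1$. As long as $D\le1$, equation~\eqref{error} and its derivative in $x$ give
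\[
\e^{-1}|(\p_t+\lambda\p_x)e|+|(\p_t+\lambda\p_x)e_x|\le C(D+\e+\one_\Sigma).
\]
Since $\lambda\ge\frac12$, each characteristic spends a time $O(\e)$ in $\Sigma$. The error $\tilde e$ is estimated symmetrically. Hence $D(t)\le C\e+C\int_0^tD$, so $D\le C\e$, and the solution continues up to time $T$.
\end{proof}

\begin{lemma}\label{lem-visc}
Suppose that, for a smooth control $\xi$, the unfolded system with $\kappa=0$ has a smooth solution on $[0,T]$ with $H>0$. Then $\xi$ is admissible for small $\kappa$, and the solutions converge uniformly as $\kappa\to0$.
\end{lemma}

\begin{proof}
In the variables $(w,z)$ the hyperbolic part is diagonal. The viscous part is $\kappa\p_x^2$ plus $\kappa$ times a quadratic form in the first derivatives. Let $e$ be the difference of the two solutions in these variables. The standard energy estimate on the torus gives $\frac{\mathrm d}{\mathrm dt}\|e\|_{\HH^2}^2+\kappa\|e_x\|_{\HH^2}^2\le C(\|e\|_{\HH^2}^2+\kappa)$ as long as $\|e\|_{\HH^2}$ is small. Gronwall's lemma and continuation conclude the proof.
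\end{proof}

\subsection{Proof of Theorems~\ref{th1} and~\ref{th2}}

\textit{Step 1. Lower bounds.}
Fix $\eta\in\mathscr G$ and $\delta>0$. Let $(V_\pm,F_\pm)$ be given by Lemma~\ref{lem-burgers} for $\bar x=\pm\eta$, and set
\[
\xi=\Pi\Big[\frac{4\e}3\sum_\pm F_\pm\Big(\frac{x\mp\eta+T-t}\e,t\Big)\Big].
\]
Each $F_\pm$ is supported in a compact set of times at which its ray lies in the open set $\hat\omega$. Hence $\xi$ is a smooth control for small $\e$. Its terms overlap only during a time $O(\e)$, so
\[
\|\xi\|^2\le\big(\tfrac{32}{27}\Theta(\eta)+4\delta\big)\e^3 .
\]
We have $H-1=\frac12(a-b)+O(r^2)$. By Lemmas~\ref{lem-go} and~\ref{lem-visc}, for small $\e$ and then small $\kappa$, the control is admissible and
\[
H(\eta,T)-1\ge\big(\tfrac23\Theta(\eta)-2\delta\big)\e .
\]
For~(i) we define $\e$ by $E=(\frac{32}{27}\Theta(\eta)+4\delta)\e^3$. For~(ii) we take $\e=\sqrt{3/(8\alpha)}$, which gives $J\ge(\frac49\Theta(\eta)-3\delta)\e$. Letting $\delta\to0$ and optimizing over $\eta$ yields both lower bounds.

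\medskip
\textit{Step 2. Upper bound in~(i).}
Write $E=K\e^3$. By~\eqref{stab} and the compactness of $\mathscr G$, uniformly for $\kappa\le\e^{24}$, $\xi\in\mathscr C_\kappa(E)$ and $\eta\in\mathscr G$,
\begin{equation}\label{upperK}
E^{-1/3}\big(H(\eta,T)-1\big)\le\tfrac49\Theta_*K^{-1/3}+\tfrac3{16}K^{2/3}+o(1).
\end{equation}
The infimum over $K>0$ of the first two terms is $(\Theta_*^2/4)^{1/3}$.

\medskip
\textit{Step 3. Upper bound in~(ii), and Theorem~\ref{th2}.}
Let $E_*=\frac12E(d)$, where $E(d)$ comes from Proposition~\ref{prop-local} with $d=\min(1,\dist(\mathscr G,\hat\omega))$. There is $C$ such that, for all $\e'>0$ and $\eta\in\mathscr G$,
\[
H(\eta,T)-1\le C\e'\qquad\text{whenever}\quad\|\xi\|^2\le\min(\e'^3,E_*),\quad\kappa\le\min(\e'^{24},\tfrac12).
\]
For small $\e'$ this is~\eqref{upperK} with $K=1$. For the other values it follows from Proposition~\ref{prop-local}.

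Now let $\e=\sqrt{3/(8\alpha)}$, so that $\alpha/2=3/(16\e^2)$, and let $\kappa\le\e^{24}$. If $\xi\in\mathscr C_\kappa(E_*)$ and $J\ge0$, the choice $\e'=\max(\e,\|\xi\|^{2/3})$ gives $\|\xi\|^2\le C\e^2\e'$. Hence $\|\xi\|^2\le K\e^3$ for a fixed $K$, and Corollary~\ref{coro} applies. The left-hand side of~\eqref{stab} is $J$, so along any sequence with $\eta_\e\to\eta$,
\[
\sqrt\alpha\,J(\xi,\eta_\e)\le\sqrt{\frac2{27}}\,\Theta(\eta)-\frac3{16}\sqrt{\frac38}\ \frac{\|\xi-\xi^*\|^2}{\e^3}+o(1).
\]
This proves the upper bound in~(ii), and also Theorem~\ref{th2}.\qed

\subsection{Proof of Theorem~\ref{th3}}

We accumulate small gains over many scales, as in the classical examples for critical Sobolev embeddings~\cite{Moser}. We first work on $\R$ with $\kappa=0$, with compactly supported smooth controls and smooth solutions with $H>0$. The dilation
\[
u\mapsto u(x/\ell,t/\ell),\qquad \xi\mapsto\ell^{-1}\xi(x/\ell,t/\ell)
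\]
preserves both the equations and the cost $\iint\xi^2$.

\textit{Step 1. An elementary gain.}
Apply Lemma~\ref{lem-go} with $b_0=0$ and a single pair such that $V(0,T)>0$. For each small $\sigma>0$, we obtain a control of cost at most $C\sigma^3$ which raises the height above $1+\sigma$ at some point. The equations are Galilean invariant. They are also invariant under
\[
(H,v,\xi)\mapsto(\bar HH,\bar H^{1/2}v,\bar H^2\xi)(x,\bar H^{1/2}t).
\]
Thus, starting from any constant state of height $\bar H$, a height above $(1+\sigma)\bar H$ is reached at a cost at most $C\bar H^{7/2}\sigma^3$.

\textit{Step 2. Concatenation.}
Suppose that a solution starting from rest has height $\bar H\ge1$ at a point $(x_*,t_*)$, and that its control has ended before $t_*$. Take the control of Step~1 for the constant state $u(x_*,t_*)$, dilate it by a small factor $\ell$, and apply it at $(x_*,t_*)$.

In the variables $((x-x_*)/\ell,(t-t_*)/\ell)$, the data converge in $C^\infty_{\rm loc}$ to this constant state. Fix a domain of determinacy containing a neighborhood of the region influenced by the new control. By continuous dependence, the solution exists there for small $\ell$ and converges to the solution of Step~1. Near the lateral boundary it coincides with the uncontrolled continuation, which exists for a time independent of $\ell$ in the original variables. Gluing the two gives a smooth solution on $\R$ whose final height exceeds $(1+\sigma)\bar H$ somewhere. By continuity it equals $(1+\sigma)\bar H$ at some point.

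\textit{Step 3. Conclusion.}
After $j$ steps, the height $(1+\sigma)^j$ is reached at a cost at most
\[
C\sigma^3\sum_{i<j}(1+\sigma)^{7i/2}\le C\sigma^2(1+\sigma)^{7j/2}.
\]
Taking $\sigma$ small, any prescribed height is exceeded at a cost below $E$. A last dilation and a translation put the crest at $(\eta,T)$, and the supports of $u$ and $\xi$ in a compact subset of $\omega\times(0,T]$. Lemma~\ref{lem-visc} completes the proof.\qed

\section{Conclusion}\label{sec-conc}

For the one-dimensional Shallow-Water equations, the inviscid limit of the wave-height problem has an infinite value inside the control region. Away from this region and from the walls, small budgets obey a cube-root law, with an explicit constant and an explicit control profile. To leading order, nothing is gained by creating strong shocks or nearly dry zones.

Several questions are not settled here. We do not prove that the value has a limit as $\kappa\to0$ for a fixed budget; we prove that its upper and lower limits agree to leading order for small budgets. The shifts $x_\pm$ in Theorem~\ref{th2} are located only to within $\e^{2/3}$. We do not know whether the value stays finite for large budgets. The two-dimensional problem of~\cite{CKP}, where Riemann invariants are not available, requires other methods.

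\appendix
\section{Properties of the truncated energy}

\begin{proof}[Proof of Lemma~\ref{lem-alg}]
All the quantities involved are smooth functions of $(v,c)\in\R\times[0,\infty)$, with $v=\frac12(a+b)$ and $c=1+\frac14(a-b)$. The definitions give
\[
\cQ=c^3\int\big(1-\tfrac s2\big)\big(\phi(v+cs)-1\big)\dd\nu(s)+\tfrac12(w-c).
\]

\textit{Step 1. Large states.}
Let $W\ge R$. For $s$ in $[1,\frac32]$ or in $[-\frac32,-1]$, according to the sign of $v$, we have $|v+cs|\ge W/2\ge R/2$. By convexity, $\phi(v+cs)\ge RW/8$ for these $s$. Also $1-\frac s2\ge\frac14$. The choice of $R$ gives $\int\phi\dd\nu\ge8W$ and $\int(1-\frac s2)\phi\dd\nu\ge2W$. Hence
\[
\cE\ge HW+\tfrac12,\qquad \cQ\ge c^3W+\tfrac12(w-c).
\]
Assume moreover $w\ge0$. If $c\ge1$, then $\cQ\ge\frac12c^3W$. If $c\le1$, then $v\ge-2$ and $|v|\ge R-2$, so $w=W$ and $w-c\ge W/2$. This proves~(ii).

\textit{Step 2. Proof of~(i).}
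The function $\cE$ is convex on $\{H>0\}$ and equals $\frac12(m^2/H+h^2)$ near $u=0$. This gives its lower bound. The upper bound follows from $\phi(s)\le(R+1)|s|$. The inequality for $W\ge3$ follows from the lower bound when $W\le R$, and from Step~1 otherwise. Finally $\p_m\cE=\int\phi'(v+cs)\dd\nu$ is odd and $1$-Lipschitz in $v$, and is bounded by $R+1$. Its square is therefore at most $C\min(|u|^2,1)\le C\cE$.

\textit{Step 3. Expansions.}
For $W\le R$ the formula for $\cQ$ becomes
\begin{equation}\label{Qpoly}
2\cQ=c^3v^2-(c^4-1)v+c(c^2-1)^2 .
\end{equation}
Its quadratic part at rest is $(v-2(c-1))^2=b^2$. On $b=0$, where $v=a/2$ and $c=1+a/4$, it equals $a^3/8+O(a^4)$. Thus
\begin{equation}\label{Qexp}
\cQ=\tfrac12b^2+\tfrac1{16}a^3+O(|b|r^2+r^4).
\end{equation}
Since $m=\frac12(a+b)+O(r^2)$, $h=\frac12(a-b)+O(r^2)$ and $\cG-\cE=(\lambda-1)\cE-\cQ$, we obtain~(iii). The second inequality in~(iv) follows as well, because the coefficient of $a^2$ in $\cF-\beta n+\frac23\beta^2$ is $\frac38-\frac34+\frac38=0$.

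\textit{Step 4. Coercivity.}
We check that $\cQ>0$ whenever $a\ge0$ and $r>0$, including at $c=0$. For $W\ge R$ this is~(ii). For $W\le R$ we use~\eqref{Qpoly}. If $c>1$, its discriminant in $v$ is $(c^2-1)^2\big((c^2+1)^2-4c^4\big)<0$. If $c\le1$, then $a\ge0$ and $r>0$ imply $v>0$, so $2\cQ\ge c^3v^2+(1-c^4)v>0$.

For small $r$, the first inequality in~(iv) follows from~\eqref{Qexp}. On a compact set $\{r\ge r_0,\ W\le W_1\}$, the function $\cQ$ is bounded below by a positive constant in a neighborhood of $\{a\ge0\}$. Outside this neighborhood $-a$ is bounded below by a positive constant, and the inequality holds for large $C$.
\end{proof}

\end{document}
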